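# Favouring the Worst Members Can Stall Linear Ensemble Kalman Inversion: A Trapping Region, a Sharp Threshold and a Convex Hull Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Kalman Inversion (EnKI) can be run with a separate multiplicative covariance correction for each ensemble member, and it is natural to give the larger corrections to the members with the larger misfit. We ask whether the iteration then still reaches the least-squares solution over the affine hull of the initial ensemble. We answer this for the deterministic discrete iteration on linear problems, with corrections in $[1,1+\varepsilon_k]$.

For a small constant margin $\varepsilon$, every rule that orders the corrections like the misfits and uses the whole margin collapses onto a non-minimizer from an open set of initial ensembles. For varying margins the threshold is sharp. If $\sum_k(1+\sum_{j<k}\varepsilon_j)^{-2}$ diverges, all bounded corrections converge, provided no rank is lost at a finite step. If it converges and the margins are small, the rules above fail on an open set.

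When the images of the initial members are affinely independent, the barycentric coordinates of the solution approximately follow a replicator equation. For a given such ensemble and all sufficiently small constant margins, favouring the worst members succeeds if the solution is interior to the initial convex hull and fails if it is outside. Favouring the best members succeeds in every case. Favouring only the best one generically improves its rate from $k^{-1/2}$ to $k^{-(1+\varepsilon)/2}$.

## 1 Introduction

Ensemble Kalman methods replace the covariances of the Kalman filter by those of a small sample. Iglesias et al. [2] iterated this update to obtain a derivative-free solver for inverse problems, now called Ensemble Kalman Inversion (EnKI). Its behaviour on linear problems is well understood. Schillings and Stuart [3] and Bungert and Wacker [4] analysed the continuous-time limit, and Qian and Beattie [5] analysed the discrete iteration. The misfit tends to its minimum over the affine hull of the initial ensemble, and the residuals decay like $k^{-1/2}$.

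Several modifications address this slow rate. Chada and Tong [6] used increasing step sizes, and Che et al. [7] obtained exponential convergence by inflating the deviations from the mean. Herty et al. [8] pointed out that a loss of rank can leave the ensemble at a non-minimizer, and added inertia and repulsion. Yang and Wu [9] gave each member its own localized covariance in order to treat multimodal problems.

Krishnanunni et al. [1] proposed multiplying the sample covariance by an adaptive factor. The factor is common to all members in EnKI-MC (I), and specific to each member in EnKI-MC (II). For a matrix $A\in\mathbb R^{m\times n}$, data $d$ and a positive definite data covariance $\Sigma_h$, the second scheme reads

$$u_{k+1}^{(i)}=u_k^{(i)}+\alpha_k^{(i)}C_kA^T\big(\Sigma_h+\alpha_k^{(i)}AC_kA^T\big)^{-1}\big(d-Au_k^{(i)}\big),\qquad i=1,\dots,N,\tag{1}$$

where $C_k$ is the sample covariance with normalization $1/N$. The motivation given in [1] is that members far from convergence can then take larger steps. The convergence theorem there concerns only the common factor. The analyses in [3–5] do not extend to (1) either, since they use that one linear map acts on all residuals. We know of no earlier convergence or non-convergence theorem for (1).

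In this work we ask whether it is safe to help the members that lag behind. The concern is visible with two members on a line, on the same side of the solution. If the one behind moves faster, it catches up, the covariance vanishes, and both stop. In higher dimensions the ensemble can also shear and rotate, so it is not clear that this mechanism survives. We show that it does, in every dimension and for arbitrarily mild preferences.

Section 2 defines the rules that we study. Section 3 constructs a trapping region for small margins (Theorem 1). Section 4 determines how fast small differences between corrections must decay to exclude stalling (Theorem 2). It also shows that the particular formula of [1] converges when no rank is lost (Corollary 1). Our negative results therefore concern the principle behind EnKI-MC (II), and not that formula. Section 5 treats affinely independent ensembles with small margins, where the outcome is decided by the initial convex hull (Theorem 3).

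## 2 Ensemble-specific corrections in residual coordinates

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a family $f=(f_1,\dots,f_N)$ we put $\langle f\rangle=\frac1N\sum_i f_i$. For scalar families we also put $\|f\|_N=\langle f^2\rangle^{1/2}$, $\operatorname{osc}f=\max f-\min f$ and $\operatorname{Cov}(f,g)=\langle fg\rangle-\langle f\rangle\langle g\rangle$.

The iterates of (1) stay in the affine hull $\mathcal D$ of the initial ensemble. Let $u^\star$ minimize $J(u)=\frac12|\Sigma_h^{-1/2}(d-Au)|^2$ over $\mathcal D$, and define

$$x_k^{(i)}=\Sigma_h^{-1/2}A\big(u_k^{(i)}-u^\star\big),\qquad V=\Sigma_h^{-1/2}A(\mathcal D-u^\star),\qquad p=\dim V\le N-1 .$$

We assume $p\ge1$. The residual $\Sigma_h^{-1/2}(Au^\star-d)$ is orthogonal to $V$, so

$$J(u_k^{(i)})=J(u^\star)+\tfrac12|x_k^{(i)}|^2 .$$

Thus "convergence" means $x_k^{(i)}\to0$ for all $i$. The data need not lie in the range of $A$.

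Within one step we drop $k$, write $x_i$ for $x_k^{(i)}$, and mark the next step by $+$. Let $\bar x=\langle x\rangle$, $e_i=x_i-\bar x$ and $\Gamma=\langle ee^T\rangle$. We regard $\Gamma$ as an operator on $V$, so $\Gamma_0$ is invertible. We write $H=\Gamma^{-1}$ when it exists. Let $\alpha_i=1+\beta_i$, where $0\le\beta_i\le\varepsilon_k$, and call $\varepsilon_k$ the *margin*. Then (1) becomes

$$x_i^+=(I+\alpha_i\Gamma)^{-1}x_i,\qquad\text{equivalently}\qquad (I+\Gamma)x_i^+=x_i-\beta_i\Gamma x_i^+ .\tag{2}$$

In particular $|x_i|^2\ge|x_i^+|^2+2\,x_i^+\cdot\Gamma x_i^+$. Hence $R_k=\max_i|x_k^{(i)}|$ is nonincreasing, and

$$q_k:=\langle x^+\cdot\Gamma x^+\rangle\quad\text{satisfies}\quad\sum_kq_k\le \tfrac12R_0^2 .\tag{3}$$

**Definition.** Let $\phi_i=|x_i|^2$. The corrections follow a *laggard rule* if at every step:

1. $\phi_i>\phi_j$ implies $\beta_i\ge\beta_j$;
2. unless all $\phi_i$ are equal, some member with largest $\phi_i$ has $\beta_i=\varepsilon_k$ and some member with smallest $\phi_i$ has $\beta_i=0$.

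They follow a *leader rule* if the numbers $\varepsilon_k-\beta_i$ follow a laggard rule.

These conditions involve only the ordering of the misfits $J(u_k^{(i)})$. The *linear laggard rule* is $\beta_i=\varepsilon_k(\phi_i-\min\phi)/\operatorname{osc}\phi$, with $\beta=0$ if $\operatorname{osc}\phi=0$. The *best-only rule* gives $\beta_i=\varepsilon_k$ to one member of smallest misfit and $0$ to the others. It is a leader rule.

Since $N^2\operatorname{Cov}(\beta,\phi)=\sum_{i<j}(\beta_i-\beta_j)(\phi_i-\phi_j)$, every laggard rule satisfies

$$\operatorname{Cov}(\beta,\phi)\ge\frac{\varepsilon_k}{N^2}\operatorname{osc}\phi .\tag{4}$$

**Remark 1 (Common corrections).** Suppose all members share a factor $\alpha_k\in[1,\bar\alpha]$. Then $x_k^{(i)}=\Pi_kx_0^{(i)}$ and $\Gamma_k=\Pi_k^2\Gamma_0$, where $\Pi_k$ is a positive definite function of $\Gamma_0$. The eigenvalues of $H_k$ evolve by $h\mapsto h+2\alpha_k+\alpha_k^2/h$, as in [5, Lemma 3.6] for $\alpha_k=1$. Hence every nonzero $|x_k^{(i)}|$ is of exact order $k^{-1/2}$. A bounded common correction can neither stall the iteration nor improve its exponent.

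## 3 A trapping region for corrections that favour the worst members

In this section $c$, $K$ and the constants in $O(\cdot)$ are positive and depend only on $N$. Define

$$\rho=|\bar x|,\quad \lambda=\|\Gamma\|,\quad z_i=\bar x\cdot e_i,\quad \sigma=\|z\|_N=(\bar x\cdot\Gamma\bar x)^{1/2},\quad \omega=\sigma+\lambda,\quad L=\omega/\rho^2 .$$

We will use $|e_i|^2\le N\lambda$ and $|\Gamma\bar x|\le\lambda^{1/2}\sigma$. Because $\phi_i=\rho^2+2z_i+|e_i|^2$, the number $\omega$ controls the spread of the misfits, and $L$ controls their relative spread. Proposition 1 estimates one step. Proposition 2 deduces that $L$ is a Lyapunov function whose decrease bounds all further progress.

**Proposition 1 (Estimates for one step).** *Assume $\rho>0$, $\omega\le\frac14$ and a laggard rule with margin $\varepsilon\le1$. Put $\tau=\sigma^2/\rho^2\le\lambda$ and $\theta=(1+\tau)^{-2}$. Then*

$$(\rho^+)^2\ge\theta\rho^2-K\varepsilon\omega^2,\qquad|\bar x^+-\bar x|\le K\lambda^{1/2}\omega,\tag{5}$$

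$$\lambda^+\le\theta\lambda-\tfrac12\lambda(\lambda-\tau)+K\varepsilon\lambda\omega,\tag{6}$$

$$\sigma^+\le\theta\sigma-N^{-2}\varepsilon\sigma^2+\varepsilon^2\sigma^3+K\varepsilon\lambda\omega.\tag{7}$$

*Proof.* Let $M=(I+\Gamma)^{-1}$. By (2),

$$x_i^+=Mx_i-w_i,\qquad w_i=\beta_i\Gamma M(I+\alpha_i\Gamma)^{-1}x_i .$$

The operator $M^2(I+\alpha_i\Gamma)^{-1}$ commutes with $\Gamma$ and lies between $(1-4\lambda)I$ and $I$. Splitting $x_i=\bar x+e_i$ therefore gives

$$|w_i|\le K\varepsilon\lambda^{1/2}\omega,\qquad M\bar x\cdot w_i=\beta_i\sigma^2+O(\varepsilon\lambda\sigma).\tag{8}$$

Let $\pi$ be the spectral measure of $\Gamma$ at the unit vector $\bar x/\rho$. It has mean $\tau$. The function $(1+y)^{-2}$ is convex, and $y(1+y)^{-4}$ is concave on $[0,\frac23]$. With $z_i^0=M\bar x\cdot Me_i$ and $\sigma^0=\|z^0\|_N$, Jensen's inequality yields

$$|M\bar x|^2=\rho^2\!\int\frac{d\pi(y)}{(1+y)^2}\ge\theta\rho^2,\qquad(\sigma^0)^2=\rho^2\!\int\frac{y\,d\pi(y)}{(1+y)^4}\le\theta^2\sigma^2 .$$

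Since $\bar x^+=M\bar x-\langle w\rangle$, (5) follows from the first inequality and (8).

Next, $e_i^+=Me_i-(w_i-\langle w\rangle)$. The family $Me_i$ has covariance $M\Gamma M$, whose norm is

$$\frac{\lambda}{(1+\lambda)^2}\le\theta\lambda\,\frac{1+\tau}{1+\lambda}\le\theta\lambda-\tfrac12\lambda(\lambda-\tau).$$

Here we used $\theta/(1+\lambda)\ge(4/5)^3>\frac12$. The triangle inequality gives $(\lambda^+)^{1/2}\le\|M\Gamma M\|^{1/2}+\max_i|w_i|$, and (6) follows.

For (7), put $\tilde\beta=\beta-\langle\beta\rangle$. Expanding $z_i^+=\bar x^+\cdot e_i^+$ and using (8), we find

$$z_i^+=z_i^0-\sigma^2\tilde\beta_i+O(\varepsilon\lambda\omega).$$

If $\sigma=0$, then $z^0=0$ and we are done. Otherwise, note that

$$\|z^0-z\|_N^2=\bar x\cdot(I-M^2)^2\Gamma\bar x\le4\lambda^2\sigma^2,$$

so $\sigma/2\le\sigma^0\le\sigma$. We have $\operatorname{osc}\phi\ge2\operatorname{osc}z-N\lambda\ge2\sigma-N\lambda$. Therefore (4) gives

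$$\langle\tilde\beta z^0\rangle=\tfrac12\operatorname{Cov}(\beta,\phi)+O(\varepsilon\lambda)\ge N^{-2}\varepsilon\sigma-K\varepsilon\lambda .$$

Using $\sqrt{a^2+y}\le a+y/(2a)$ with $a=\sigma^0$, we obtain

$$\|z^0-\sigma^2\tilde\beta\|_N\le\sigma^0+\frac{-2\sigma^2\langle\tilde\beta z^0\rangle+\varepsilon^2\sigma^4}{2\sigma^0}\le\theta\sigma-N^{-2}\varepsilon\sigma^2+K\varepsilon\lambda\sigma+\varepsilon^2\sigma^3 .$$

This proves (7). ∎

**Proposition 2 (Trapping region).** *There are $\ell,\varepsilon_*\in(0,1]$, depending only on $N$, such that the set*

$$\mathcal T=\{\rho>0,\ \ \omega\le\ell\min(1,\rho^2)\}$$

*is invariant under every laggard step with margin $\varepsilon\le\varepsilon_*$. For such a step from $\mathcal T$,*

$$\omega^+\le\omega-c\varepsilon\omega^2,\qquad L^+\le L-c\varepsilon\,\omega^2/\rho^2,\qquad(\rho^+)^2\ge\rho^2-K\omega^2\ge\tfrac12\rho^2.\tag{9}$$

*Proof.* Let $\kappa=1/(2N^2)$ and take $\ell\le\kappa$. Adding (6) and (7) gives, for some $K_1$,

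$$\omega^+\le\theta\omega-\tfrac12\lambda(\lambda-\tau)-\kappa\varepsilon\sigma^2+K_1\varepsilon\lambda(\lambda+\sigma).$$

Put $K_2=K_1+K_1^2/\kappa+\kappa/2$ and $\varepsilon_*=\min(1,1/(2K_2))$, and require $K_2\ell\le\kappa/4$. Since $\lambda\ge\tau$ and $\lambda\tau\le L\sigma^2\le\ell\sigma^2$, we have

$$\tfrac12\lambda(\lambda-\tau)\ge K_2\varepsilon\lambda(\lambda-\tau)\ge K_2\varepsilon\lambda^2-\tfrac\kappa4\varepsilon\sigma^2 .$$

Also $K_1\lambda\sigma\le(K_1^2/\kappa)\lambda^2+(\kappa/4)\sigma^2$. Consequently

$$\omega^+\le\theta\omega-\tfrac\kappa2\varepsilon(\lambda^2+\sigma^2)\le\theta\omega-\tfrac\kappa4\varepsilon\omega^2,$$

which gives the first claim in (9).

The third claim follows from (5), $\theta\rho^2\ge\rho^2-2\sigma^2$ and $\omega^2\le\ell^2\rho^2$, after decreasing $\ell$.

By (5) we also have $L(\rho^+)^2\ge\theta\omega-K\ell\varepsilon\omega^2$ and $\rho^+\le(1+K\ell^{3/2})\rho$. For $\ell$ small, it follows that $\omega^+\le L(\rho^+)^2-\frac\kappa8\varepsilon\omega^2$ and $\rho^+\le2\rho$. Dividing by $(\rho^+)^2$ gives the second claim. Since $\omega$ and $L$ do not increase and $\rho^+>0$, the set $\mathcal T$ is invariant. ∎

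With $\Delta_k=\sum_{j<k}\varepsilon_j$, the first inequality in (9) shows that a trajectory starting in $\mathcal T$ with $\omega_0>0$ satisfies

$$\omega_k\le(\omega_0^{-1}+c\Delta_k)^{-1}.\tag{10}$$

**Theorem 1 (Stalling under laggard rules).** *Let the initial ensemble lie in $\mathcal T$, and use any laggard rule with constant margin $\varepsilon\in(0,\varepsilon_*]$. Then all $x_k^{(i)}$ converge to one point $x_\infty$, and*

$$|x_\infty|\ge\rho_0\exp(-KL_0/\varepsilon)>0 .$$

*Proof.* By (10), $\omega_k=O(1/(\varepsilon k))$. Hence $e_i\to0$, and the increments $|\bar x_{k+1}-\bar x_k|\le K\omega_k^{3/2}$ are summable. By (9),

$$\log\frac{\rho_k^2}{\rho_{k+1}^2}\le K\frac{\omega_k^2}{\rho_k^2}\le\frac K\varepsilon(L_k-L_{k+1}).$$

Summing over $k$ concludes the proof. ∎

**Remark 2.** No relation between $N$ and $p$ is needed here. Shrinking an ensemble about its mean keeps $\mathcal D$ and $\rho$ fixed and sends $\omega$ to zero. Thus every ensemble with a non-optimal mean enters the interior of $\mathcal T$ once it is shrunk enough. If $L_0\ll\varepsilon$, the iteration never removes more than a small fraction of the initial error. By Remark 1, the same ensemble converges when $\varepsilon=0$.

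## 4 A sharp threshold for convergence with decaying margins

We now allow arbitrary corrections in $[1,1+\varepsilon_k]$ and bound how quickly they can flatten the ensemble. Let $Q=\max_i\beta_i|x_i|$.

**Proposition 3 (Update of the inverse covariance).** *Suppose that $\Gamma$ is invertible and $\varepsilon^2q<1$. Then $\Gamma^+$ is invertible. For each unit vector $v\in V$ there are $t>0$ and $g\in V$ such that*

$$t^2=v\cdot Hv+2+2v\cdot g+|\Gamma^{1/2}(v+g)|^2,\qquad|g|\le Qt,\qquad|\Gamma^{1/2}g|\le\varepsilon q^{1/2}t,\tag{11}$$

*and $v\cdot H^+v\le t^2$. Equality holds in the last inequality if $p=N-1$.*

*Proof.* Define $Wf=\langle(e\cdot f)\,\beta x^+\rangle$ for $f\in V$. Since $\|e\cdot f\|_N=|\Gamma^{1/2}f|$, the Cauchy–Schwarz inequality gives

$$|Wf|\le Q|\Gamma^{1/2}f|,\qquad|\Gamma^{1/2}Wf|\le\varepsilon q^{1/2}|\Gamma^{1/2}f| .$$

Thus $I-W$ is invertible. Set $f=(I-W)^{-1}(Hv+v)$, $g=Wf$ and $t=|\Gamma^{1/2}f|$. Expanding $f=Hv+(v+g)$ gives (11).

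The family $a_i=e_i\cdot f$ has mean zero and $\|a\|_N=t$. By (2),

$$(I+\Gamma)\langle ax^+\rangle=\Gamma(f-Wf)=(I+\Gamma)v,$$

so $\langle ae^+\rangle=v$. As $v$ is arbitrary, the vectors $e_i^+$ span $V$. Moreover,

$$v\cdot H^+v=\langle a\,(e^+\cdot H^+v)\rangle\le t\,(v\cdot H^+v)^{1/2}.$$

If $p=N-1$, every family of mean zero has the form $e^+\cdot f'$ with $f'\in V$. For $a$ this gives $\Gamma^+f'=v$, and hence $t^2=v\cdot H^+v$. ∎

**Theorem 2 (Threshold for convergence).** *Let $(\varepsilon_k)$ be bounded and nonnegative, and let $S=\sum_k(1+\Delta_k)^{-2}$.*

1. *Suppose $S=\infty$. For arbitrary corrections in $[1,1+\varepsilon_k]$, if $\Gamma_k$ is invertible for every $k$, then $x_k^{(i)}\to0$ for all $i$. Invertibility is automatic if $\varepsilon_k^2R_0^2<2$ for all $k$.*
2. *Suppose $S<\infty$ and $\varepsilon_k\le\varepsilon_*$ for all $k$. For every $r>0$ there is $\omega_*>0$ with the following property. If $\rho_0>r$ and $\omega_0<\omega_*$, then under every laggard rule $\Gamma_k$ is invertible and $\rho_k>r/2$ for all $k$.*

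*Proof.* (1) The last assertion follows from (3) and Proposition 3.

By (3), the numbers $\chi_k=2\varepsilon_k^2q_k$ are summable. Choose $k_0$ with $\sum_{k\ge k_0}\chi_k\le\frac12$. Put $h_k=\|H_k\|$ and $a=2+2R_0^2$. Since $\lambda_k\le R_0^2$, (11) gives, for $k\ge k_0$,

$$(1-\chi_k)t^2\le h_k+a+2\varepsilon_kR_0t .$$

Hence

$$\sqrt{h_{k+1}}\le(1-\chi_k)^{-1}\big(\sqrt{h_k+a}+2R_0\varepsilon_k\big).$$

For $y,y'\ge0$ we have $\sqrt{(y+y')^2+a}\le\sqrt{y^2+a}+y'$. Induction and $\prod_{k\ge k_0}(1-\chi_k)^{-1}\le2$ therefore give

$$\sqrt{h_k}\le2\big(\sqrt{h_{k_0}+ak}+2R_0\Delta_k\big).$$

So $h_k=O(1+k+\Delta_k^2)$, with a constant depending on the trajectory.

The series $\sum_k(1+k+\Delta_k^2)^{-1}$ diverges. Indeed, its terms are nonincreasing, so its convergence would force $k/(1+k+\Delta_k^2)\to0$. Then $\Delta_k^2\ge k$ eventually, and $S$ would be finite. Thus $\sum_k1/h_k=\infty$. Since $|x_{k+1}^{(i)}|\le|x_k^{(i)}|/(1+1/h_k)$, every $x_k^{(i)}$ tends to zero.

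(2) Take $\omega_*\le\ell\min(1,r^2)$, so that the ensemble starts in $\mathcal T$. By (9) and (10),

$$\rho_k^2\ge\rho_0^2-K\sum_j(\omega_*^{-1}+c\Delta_j)^{-2}.$$

As $S<\infty$, the sum tends to zero with $\omega_*$ by dominated convergence. So $\rho_k>r/2$ if $\omega_*$ is small. Finally,

$$q_k\le\langle x\cdot\Gamma x\rangle=\sigma_k^2+\operatorname{tr}\Gamma_k^2\le N\omega_*^2<1$$

for small $\omega_*$, and Proposition 3 gives invertibility. ∎

**Remark 3.** For $\varepsilon_k=\varepsilon(k+1)^{-\gamma}$ with $0<\varepsilon\le\varepsilon_*$, part 1 applies when $\gamma\ge\frac12$ and part 2 applies when $0\le\gamma<\frac12$. Theorem 2 of [1] requires the common factor to be bounded, at least $1$, and convergent to $1$. For ensemble-specific factors, these three conditions do not ensure that the misfit tends to its minimum.

**Corollary 1 (Convergence of EnKI-MC (II)).** *Let $\Sigma_h=\mu I$. Run Algorithm 2 of [1] with $\epsilon_\delta>0$ and without its stopping test. If $\Gamma_k$ is invertible for every $k$, then $J(u_k^{(i)})\to J(u^\star)$ for all $i$.*

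*Proof.* We recall the rule for one member. With $r=d-Au_k^{(i)}$ and $Y=\Sigma_h+\alpha AC_kA^T$, let

$$f_j(\alpha)=r^TY^{-1}(AC_kA^TY^{-1})^{j-1}r\ge0,\qquad\zeta=1+\frac{f_1f_2}{4\delta},\qquad\zeta'=-\frac{f_2^2+2f_1f_3}{4\delta},$$

where the regularization parameter satisfies $\delta\ge\epsilon_\delta k$. At fixed intervals the factor is replaced by $\alpha_{\rm new}=\alpha+(\zeta-\alpha)/(1-\zeta')$. It starts at $1$, and it is kept below a fixed bound by increasing $\epsilon_\delta$. We have

$$\alpha_{\rm new}-1=\frac{(\zeta-1)+|\zeta'|(\alpha-1)}{1+|\zeta'|},$$

so the factor stays at least $1$. Because $R_k\le R_0$, both $r$ and $AC_kA^T$ are bounded, while $Y\succeq\mu I$. Hence $\zeta-1$ and $\zeta'$ are $O(1/k)$. We may therefore take $\varepsilon_k=O(1/k)$, so $\Delta_k=O(\log k)$ and Theorem 2(1) applies. ∎

## 5 From barycentric coordinates to a convex hull criterion

From now on we assume $p=N-1$ and a constant margin $\varepsilon>0$. The first assumption says that the vectors $Au_0^{(i)}$ are affinely independent. This is the generic situation when $N-1\le\operatorname{rank}A$. The minimizer $u^\star$ is then unique.

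While $\Gamma_k$ is invertible, $u^\star$ has unique barycentric coordinates $b^k\in\mathbb R^N$, defined by

$$\sum_jb_j^k=1,\qquad\sum_jb_j^kx_k^{(j)}=0 .$$

It lies in the initial convex hull exactly when $b^0$ has no negative entry. Let $\mathbf 1_j$ be the $j$th coordinate vector, and let $P$ be the orthogonal projection onto vectors of zero sum. Put $s=\beta/\varepsilon\in[0,1]^N$, and define

$$F(b,s)_j=b_j(s_j-s\cdot b).$$

This is the replicator field of Taylor and Jonker [10] with fitnesses $s$, except that the entries of $b$ may be negative.

**Proposition 4 (Evolution of the barycentric coordinates).** *Fix the initial ensemble and $B>|b^0|+1$. For every sufficiently small $\eta>0$ there are $k_0\ge1/\eta$ and $\varepsilon_0\in(0,\eta]$ such that the following hold for $\varepsilon\le\varepsilon_0$ and arbitrary corrections in $[1,1+\varepsilon]$.*

1. *$|b^{k_0}-b^0|\le\eta$.*
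2. *If $k\ge k_0$ and $|b^l|\le B$ for $k_0\le l<k$, then $\Gamma_k$ is invertible, $|b^k|\le B+1$, and*
$$\Big\|\frac{H_k}{2k}-I\Big\|\le\eta,\qquad|x_k^{(j)}|^2=\frac N{2k}\,|b^k-\mathbf 1_j|^2\,(1+O(\eta)).\tag{12}$$
3. *If in addition $|b^k|\le B$, then*
$$\|H_{k+1}-H_k-2I\|\le K\big(Q_k\sqrt k+1/k\big),\tag{13}$$
$$b^{k+1}=b^k+\frac\varepsilon{2k}\big(F(b^k,s^k)+O(\eta)\big).\tag{14}$$
*When $s^k=\mathbf 1_i$, the term $O(\eta)$ in (14) is $O(\eta|b^k-\mathbf 1_i|)$.*

*The constants depend only on $N$ and $B$.*

*Proof.* Let $K_0\ge1$ be a large constant depending on $N$ and $B$. For $\varepsilon=0$, Remark 1 gives $b^k=b^0$ and $H_k/(2k)\to I$. Choose $k_0\ge K_0/\eta$ such that $\|H_{k_0}/(2k_0)-I\|\le\eta/2$ for $\varepsilon=0$. The first $k_0$ steps depend continuously on the corrections. Hence there is $\varepsilon_0\le\eta/K_0$ for which item 1 and the first estimate in (12) hold at $k_0$. We proceed by induction on $k$.

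Suppose that the first estimate in (12) holds at $k$, and that $|b|\le B+1$. The Gram matrix $G=(\frac1Ne_j\cdot e_l)_{j,l}$ annihilates constant vectors, and its other eigenvalues are those of $\Gamma$. Thus

$$|2kGy-y|\le2\eta|y|\quad\text{whenever}\quad\textstyle\sum_jy_j=0.\tag{15}$$

Since $x_j=\sum_l(\mathbf 1_j-b)_l\,e_l$, we have $|x_j|^2=N(\mathbf 1_j-b)\cdot G(\mathbf 1_j-b)$. This proves the second estimate in (12). In particular,

$$\lambda\le1/k,\qquad|x_j|^2\le K/k,\qquad q\le K/k^2,\qquad Q\le K\varepsilon k^{-1/2}.$$

Now apply Proposition 3, in which equality holds. From (11) we first get $t^2\le Kk$. We then get $|g|\le KQ\sqrt k$ and $|\Gamma^{1/2}(v+g)|^2\le K/k$. This proves (13). Its right side is at most $K(\varepsilon+1/k)\le2\eta$ if $K_0$ is large. So the first estimate in (12) holds at $k+1$.

Let $y=\sum_i\beta_ib_i^+x_i^+$. Multiplying (2) by $b_i^+$ and summing gives

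$$\sum_jb_j^+x_j=\Gamma y=\sum_j\tfrac1N(e_j\cdot y)\,x_j .$$

The numbers $e_j\cdot y$ sum to zero, so uniqueness of barycentric coordinates yields the exact identity

$$b_j^+-b_j=\tfrac1N\,e_j\cdot y .$$

Hence $|b^+-b|\le K\varepsilon|b^+|/k$. If $|b|\le B$, this gives $|b^+|\le B+1$ and $|b^+-b|\le K\varepsilon/k$, which closes the induction.

Finally, $|x_i^+-x_i|\le2|x_i|/k$. Since $\sum_ib_ix_i=0$ and $\sum_iF_i=0$, we also have $\sum_i\beta_ib_ix_i=\varepsilon\sum_iF_ie_i$. Therefore

$$b^+-b=\varepsilon\,GF(b,s)+O\big(\varepsilon k^{-3/2}\max_{i:\,\beta_i>0}|x_i|\big).$$

Together with (15) and $1/k\le\eta$, this proves (14). If $s=\mathbf 1_i$, then $F=b_i(\mathbf 1_i-b)$ and $|x_i|\le Kk^{-1/2}|b-\mathbf 1_i|$, which gives the refinement. ∎

By (12), the members with larger misfit are, up to $O(\eta)$, those with smaller barycentric coordinate. The next result follows the negative mass

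$$\nu(b)=\sum_j\max(-b_j,0),\qquad\text{which satisfies}\qquad|b|\le1+2\nu(b).$$

**Proposition 5 (Evolution of the negative mass).** *Fix $\nu_*\in(0,1]$, and take $\eta$ sufficiently small in terms of $N$, $B$ and $\nu_*$. At any step covered by Proposition 4(3) with $\nu(b^k)\ge\nu_*$, a laggard rule increases $\nu$, and a leader rule decreases $\nu$, by at least $\varepsilon\nu_*/(16N^2k)$.*

*Proof.* By (14), $b^+$ is within $O(\varepsilon\eta/k)$ of the vector with entries $b_j\big(1+\frac\varepsilon{2k}(s_j-s\cdot b)\big)$. This vector has the same signs as $b$. Hence

$$\nu(b^+)-\nu(b)=\frac\varepsilon{2k}\big(D+O(\eta)\big),\qquad D=\sum_{b_j<0}|b_j|(s_j-s\cdot b)=\sum_{b_j<0}\sum_{b_l>0}|b_j|\,b_l\,(s_j-s_l).\tag{16}$$

For the last equality we wrote $s_j-s\cdot b=\sum_lb_l(s_j-s_l)$. The terms with two negative coordinates cancel.

Since $|b-\mathbf 1_j|^2=1+|b|^2-2b_j$, (12) provides $\xi=O(\eta)$ such that $b_l-b_j>\xi$ implies $\phi_j>\phi_l$. Take $\eta$ so small that $\xi\le\nu_*/(2N)$. In particular, the misfits are not all equal.

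Under a laggard rule, a term of the double sum can be negative only if $|b_j|+b_l\le\xi$. It is then at least $-\xi^2$. Any member $j$ of largest misfit and any member $l$ of smallest misfit satisfy

$$b_j\le\min b+\xi\le-\frac\nu{2N},\qquad b_l\ge\max b-\xi\ge\frac{1+\nu}{2N}.$$

For one such pair, $s_j-s_l=1$. Thus $D\ge\nu(1+\nu)/(4N^2)-N^2\xi^2$, which proves the first claim. Replacing every $s_j$ by $1-s_j$ reverses the sign of $D$ and proves the second. ∎

**Theorem 3 (Convex hull criterion).** *Let $p=N-1$. There are positive constants $\varepsilon_0,c,K$, depending on the problem and the initial ensemble, such that the following hold for every constant margin $\varepsilon\in(0,\varepsilon_0]$.*

1. *If $u^\star$ is outside the convex hull of the initial ensemble, then under every laggard rule all $x_k^{(i)}$ converge to one point $x_\infty$, with*
$$\exp(-K/\varepsilon)\le|x_\infty|\le\exp(-c/\varepsilon).$$
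2. *If $u^\star$ is in the relative interior of that hull, then every laggard rule gives $R_k\le Kk^{-1/2}$.*
3. *Wherever $u^\star$ lies, every leader rule gives $R_k\le Kk^{-1/2}$.*
4. *If $b^0$ has a unique largest entry $b_i^0$, then under the best-only rule $k^{(1+\varepsilon)/2}|x_k^{(i)}|$ has a finite limit. This limit is positive unless $x_0^{(i)}=0$.*

*Proof.* In each part we choose $B$, then $\eta$, and then $k_0$ and $\varepsilon_0$ as in Proposition 4. We also require $\varepsilon_0\le\varepsilon_*$.

(1) Suppose $\|H_k/(2k)-I\|\le\frac12$. The eigenvalues of $\Gamma_k$ then lie in $[\frac1{3k},\frac1k]$. Since $\rho^2=N\,Pb\cdot GPb$ and $\sigma\le\lambda^{1/2}\rho$, we obtain, for $|Pb|\ge1$,

$$\frac{N|Pb|^2}{3k}\le\rho^2\le\frac{N|Pb|^2}k,\qquad L\le\frac{\lambda^{1/2}}\rho+\frac\lambda{\rho^2}\le\frac3{|Pb|}.\tag{17}$$

As $|Pb|^2=|b|^2-1/N$, we can choose $B>|b^0|+2$ such that $|b|>B$ implies $|Pb|\ge3/\ell$. Take $\nu_*=\min(1,\nu(b^0)/2)$, which is positive.

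Let $k_1$ be the first $k\ge k_0$ with $|b^k|>B$. Before $k_1$, Proposition 5 shows that $\nu$ increases by at least $c\varepsilon/k$ at each step. By (14), $b$ moves by at most $K\varepsilon/k$. Since $\nu\le\sqrt N B$ before $k_1$, and $b$ must travel a distance of at least $1$, the time $k_1$ is finite and

$$c/\varepsilon\le\log k_1\le K/\varepsilon$$

for small $\varepsilon$. At $k_1$, (12) and (17) give $L\le\ell$ and $\omega\le K/k_1\le\ell$, so the ensemble lies in $\mathcal T$. Theorem 1 and the monotonicity of $R_k$ yield

$$c\,k_1^{-1/2}\exp(-K/\varepsilon)\le|x_\infty|\le R_{k_1}\le Kk_1^{-1/2}.$$

(2) Take $B=3$. We use the usual logarithmic Lyapunov function of replicator dynamics, $\Psi(b)=-\sum_j\log b_j$. The set $\mathcal K=\{\Psi\le\Psi(b^0)+2\}$ is a compact subset of the open simplex, and it contains $b^{k_0}$ for small $\eta$. For $b\in\mathcal K$, (14) gives

$$\Psi(b^+)-\Psi(b)=\frac\varepsilon{2k}\big(N^2\operatorname{Cov}(s,b)+O(\eta)\big),$$

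with a constant depending on $\mathcal K$. By (12), $b_j=\text{const}-k\phi_j/N+O(\eta)$. Hence (4) yields

$$N^2\operatorname{Cov}(s,b)\le-\operatorname{osc}b+O(\eta).$$

The function $\Psi$ is minimal at the barycentre, so $\operatorname{osc}b$ is bounded away from zero where $\Psi\ge\Psi(b^0)+1$. For small $\eta$, it follows that $\Psi$ decreases there. Elsewhere it changes by less than $1$ in a step. Thus $b^k\in\mathcal K$ for all $k\ge k_0$, and (12) gives the claim.

(3) Take $B=2\nu(b^0)+6$ and $\nu_*=1$. For small $\eta$ we have $\nu(b^{k_0})\le\nu(b^0)+1$, and each step changes $\nu$ by at most $1$. By Proposition 5, $\nu$ decreases whenever $\nu\ge1$. Hence $\nu(b^k)\le\nu(b^0)+2$ and $|b^k|\le B$ for all $k\ge k_0$. Again (12) gives the claim.

(4) Take $B=|b^0|+4$, and let $\gamma=\min\{\frac14,\frac12\min_{j\ne i}(b_i^0-b_j^0)\}$. We show by induction on $k\ge k_0$ that

$$b_i^k-b_j^k\ge\gamma\quad(j\ne i),\qquad|b^k-\mathbf 1_i|\le|b^{k_0}-\mathbf 1_i| .$$

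For small $\eta$ these hold at $k_0$. When they hold at $k$, we have $|b|\le B$ and $b_i\ge1/N$. Moreover, (12) shows that $i$ is the unique best member, so $s=\mathbf 1_i$. The refined form of (14) becomes

$$b^+-\mathbf 1_i=\Big(1-\frac{\varepsilon b_i}{2k}\Big)(b-\mathbf 1_i)+O\Big(\frac{\varepsilon\eta}k|b-\mathbf 1_i|\Big).$$

Thus $|b^+-\mathbf 1_i|\le(1-a/k)|b-\mathbf 1_i|$ with $a=\varepsilon/(4N)$. A gap $y=b_i-b_j$ changes by $\frac\varepsilon{2k}\big(b_i(1-y)+O(\eta)\big)$. It increases if $y\le\frac12$, and otherwise it stays above $\frac14$. This closes the induction.

It follows that $|b^k-\mathbf 1_i|=O(k^{-a})$, where constants may now depend on $k_0$ and $\varepsilon$. By (12), $Q_k\sqrt k=O(k^{-a})$. Summing (13) gives $H_k=2kI+O(k^{1-a})$, and hence $\Gamma_k=\frac1{2k}I+O(k^{-1-a})$. Therefore

$$|x_{k+1}^{(i)}|=\Big(1-\frac{1+\varepsilon}{2k}+O(k^{-1-a})\Big)|x_k^{(i)}| .$$

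The errors are summable, and (2) never sends a nonzero vector to zero. This concludes the proof. ∎

For the linear rule, the exponent of the remaining error can be identified.

**Corollary 2 (Size of the remaining error).** *In the setting of Theorem 3(1), use the linear laggard rule. Let $b(t)$ solve*

$$\dot b=F(b,s(b)),\qquad s_j(b)=\frac{\max b-b_j}{\operatorname{osc}b},\qquad b(0)=b^0 .$$

*Then $b(t)$ blows up at a finite time $T$, and $\lim_{\varepsilon\to0}\varepsilon\log|x_\infty|=-T$.*

*Proof.* The field is locally Lipschitz on $\{\sum_jb_j=1,\ \nu>0\}$, and its flow preserves the sign of each coordinate. With $D$ as in (16), we have $\dot\nu=D\ge\nu(1+\nu)/N^2$. Hence $T<\infty$, and $|Pb(t)|\to\infty$ as $t\uparrow T$.

Fix $T'<T$ with $|Pb(T')|\ge6/\ell$, and take $B=2+\max_{[0,T']}|b|$. By (12), $s^k=s(b^k)+O(\eta)$ while $\nu(b^k)>0$. Thus (14) is an Euler scheme for this equation, with steps $\varepsilon/(2k)$ and defect $O(\eta)$. Let $k'=\lceil k_0\exp(2T'/\varepsilon)\rceil$, so that the steps from $k_0$ to $k'$ sum to $T'+O(\varepsilon)$. For small $\eta$, the discrete Gronwall inequality shows that $|b^k|\le B$ up to $k'$ and that $b^{k'}=b(T')+O(\eta)$.

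Fix such an $\eta$. By (12) and (17), both $\rho_{k'}$ and $R_{k'}$ are comparable to $\exp(-T'/\varepsilon)$, uniformly in $\varepsilon$. Also $L_{k'}\le6/|Pb(T')|$, and the ensemble lies in $\mathcal T$ for small $\varepsilon$. By Theorem 1, all limit points of $\varepsilon\log|x_\infty|$ lie in

$$\big[-T'-K/|Pb(T')|,\ -T'\big],$$

where $K$ depends only on $N$. Now let $T'\uparrow T$. ∎

For two members with $0<x_0^{(1)}<x_0^{(2)}$, the equation is $\dot\nu=\nu(1+\nu)$, and $T=\log(x_0^{(2)}/x_0^{(1)})$.

**Corollary 3 (Probability of stalling).** *Let $\operatorname{rank}A=N-1$, fix $d$, and draw the initial members independently from a density on $\mathbb R^n$. For any measurable laggard rule with constant margin $\varepsilon$,*

$$\liminf_{\varepsilon\to0}\ \mathbb P\big(x_k^{(i)}\to x_\infty\ne0\text{ for all }i\big)\ge1-2^{1-N}.$$

*Proof.* Almost surely $V$ is the range of $\Sigma_h^{-1/2}A$. The $x_0^{(i)}$ are therefore independent with a common density on a fixed space of dimension $p=N-1$. Wagner and Welzl [11] proved that the convex hull of $p+1$ such points contains the origin with probability at most $2^{-p}$. Now apply Theorem 3(1) and Fatou's lemma. ∎

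**Remark 4 (Related work).** Populations that collapse after travelling a bounded multiple of their initial spread are known from estimation-of-distribution algorithms [12], where selection removes the variance. In Theorem 1 no member is discarded, and the stall is caused entirely by the differences between the corrections. Pathiraja and Wacker [13] relate replicator equations to Kalman methods at the level of probability densities. The replicating quantities here are instead the signed coordinates of the solution, and stalling corresponds to their blow-up. Finally, Theorem 3(4) beats every bounded common correction by Remark 1, but it does not compete with the exponential rate obtained in [7] by inflating the ensemble.

## 6 Conclusion

On linear problems, a bounded common covariance correction changes neither the limiting misfit of EnKI nor its convergence exponent. Ensemble-specific corrections can change both. A small but persistent preference for the worst members stalls the iteration on an open set of ensembles. For a given affinely independent ensemble and small enough margins, it does so whenever the solution is outside the initial convex hull, whereas the opposite preference converges. Among small margins, the series $\sum_k(1+\Delta_k)^{-2}$ separates the schedules that are safe, barring a loss of rank at a finite step, from those that can fail.

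The margin $\varepsilon_0$ in Theorem 3 depends on the initial ensemble, and we have not determined the outcome of laggard rules when the solution is on the boundary of the hull. It also remains open whether leader rules converge for a margin independent of the ensemble, and what happens for large margins or nonlinear forward maps.
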